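\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\title{Neural Networks as Finite-State Machines:\\ A Proof by One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A deterministic finite automaton (DFA) with $n$ states and $k$ symbols can be simulated exactly, on strings of length $T$, by a feedforward ReLU network with one hidden layer per symbol. Dhayalkar's proof, like Minsky's classical construction, encodes states as vectors and builds a detector for each of the $nk$ state--symbol pairs. We give a proof that uses neither device. The state is kept as an integer, the whole network is one formula, and the formula is correct because it telescopes. The argument needs no lemmas. It gives the same depth $T+1$ with width $2n$, whatever the size of the alphabet. Separately, we lower the width to $n$ and show that, over unrestricted alphabets, a reusable transition layer cannot be narrower by more than a constant factor.
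\end{abstract}

\section{Introduction}

Finite automata are a basic test of whether a neural architecture can compute exactly. The main theorem of Dhayalkar \cite[Theorem 1]{dhayalkar2025} says that feedforward networks pass this test: for each DFA and each length $T$, some network outputs $1$ on the accepted strings of length $T$ and $0$ on the others. The network constructed there has ReLU activations and depth $T+1$. It performs one transition per layer, using $O(nk)$ neurons for each \cite[Appendices A.1 and A.2]{dhayalkar2025}. We treat these guarantees as part of the theorem. Without them, a table of all accepted strings suffices and the automaton plays no role.

The obstacle is that the next state depends jointly on the current state and the symbol, while a neuron only adds their contributions. The usual remedy is to list all state--symbol pairs and test for each one. We avoid the list. With the states numbered $1,\dots,n$, the column $(\delta(1,s),\dots,\delta(n,s))$ of the transition table is already a linear function of the one-hot symbol $s$. It remains to read entry $q$ of that column, and entry $q$ is the sum of the first $q$ increments.

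The paper contains:
\begin{itemize}[itemsep=0pt, topsep=2pt]
    \item A proof of the simulation theorem, including its depth and width guarantees, from a single formula (Theorem 1 and Appendix A.1).
    \item The two embedding results of \cite{dhayalkar2025} as a by-product, in dimension one (Corollary 1.1).
    \item Width bounds for a transition layer that match up to a factor of three (Theorem 2). The main proof does not use them.
\end{itemize}

\section{Related Work}

\textbf{State--Symbol Detectors:} The simplest earlier proof we know that gives a layer-by-layer simulation is Minsky's \cite{minsky}, unrolled $T$ times. It assigns a neuron to each state--symbol pair, makes that neuron a conjunction, wires the neurons according to the transition function, and checks that exactly the right one is active after each step. Svete and Cotterell \cite{svete} give a modern account. Korsky and Berwick \cite[Theorem 1.1]{korsky} prove the ReLU version, and Bollig's notes \cite{bollig} give a variant. The transition module of \cite{dhayalkar2025} uses the same $nk$ detectors. Later work \cite{dhayalkar2026} reaches width $n$ by letting the symbol choose the weight matrix, which is a different model from one fixed network on $\mathbb{R}^{Tk}$.

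\textbf{Lookup Tables:} If size is ignored, existence is folklore (compare \cite[Section 4.8]{cookbook}). For one-hot encoded strings, the sum of $\max(0,\langle w,x\rangle-T+1)$ over accepted $w$ of length $T$ is the acceptance indicator of $x$. This takes up to $k^T$ neurons and simulates no transitions.

\textbf{Smaller and Shallower Simulators:} More elaborate encodings give threshold networks with $O(n^{3/4})$ \cite{alon} or $O(\sqrt n)$ \cite{indyk} neurons over a fixed alphabet. Liu et al.\ \cite{liu} simulate automata by transformers of depth $O(\log T)$. These results save resources at the cost of longer arguments.

\textbf{Selection and Interpolation with ReLUs:} Our ingredients are familiar. Storing discrete data in one number is central to the work of Siegelmann and Sontag \cite{siegelmann}. Accumulating ramps from left to right is the standard way to interpolate in one variable (see \cite{devore}). Switching a ReLU off by a large offset is the standard way to implement a conditional \cite[Section 4.9]{cookbook}. The closest gadget we know is that of Anand et al.\ \cite[Lemma B.2]{anand}, which uses $2n$ ReLUs to read one entry of a bounded vector, given a one-hot selector. Our selector is an integer, so the entry read at one step serves directly as the selector at the next.

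\textbf{Summary:} The simulation theorem is classical. Our contribution is the telescoping proof, together with the alphabet-independent width bounds it leads to. We have not found these in earlier work.

\section{Theoretical Framework}

\subsection{Preliminaries: Automata and Networks}

Let $\mathcal{A}=(Q,\Sigma,\delta,q_0,F)$ be a DFA with states $Q=\{1,\dots,n\}$, alphabet $\Sigma$ of size $k$, transition function $\delta:Q\times\Sigma\to Q$, start state $q_0\in Q$, and accepting set $F\subseteq Q$. Its run on $x=(s_1,\dots,s_T)$ is given by $q_t=\delta(q_{t-1},s_t)$. Write $\hat\delta(x)=q_T$ and $\phi(x)=\mathbb{I}[q_T\in F]$. We assume $T\ge1$, since a constant handles $T=0$.

The network receives $x$ as $(u_1,\dots,u_T)\in\mathbb{R}^{Tk}$, where $u_t$ is the one-hot vector of $s_t$. Let $\sigma(z)=\max(0,z)$. As in \cite{dhayalkar2025}, each neuron of hidden layer $t$ applies $\sigma$ to an affine function of $u_t$ and of the preceding hidden layer, if any. The output is an affine function of the last hidden layer. \emph{Depth} counts the hidden layers and the output, and \emph{width} is the size of the largest hidden layer.

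One may instead require that only the first layer sees the input. Since $\sigma$ fixes $0$ and $1$, layer $t$ can then copy the $(T-t)k$ unread input coordinates forward. The depth is unchanged, and the detector construction needs the same extra neurons.

\subsection{Theorem 1: Exact Simulation with an Integer State}

For every DFA $\mathcal{A}$ with $n$ states and $k$ symbols and every $T\ge 1$, there is a feedforward ReLU network $f:\mathbb{R}^{Tk}\to\mathbb{R}$ of depth $T+1$ and width $2n$, with integer weights and biases, such that
\[
f(x)=\phi(x)\qquad\text{for all }x\in\Sigma^T.
\]
For $1\le t<T$, the state $q_t$ is a fixed linear function of hidden layer $t$. (See Appendix \hyperref[a1]{A.1} for the proof.)

\medskip
This contains \cite[Theorem 1]{dhayalkar2025} together with its depth and width guarantees. The mechanism is the identity
\[
y_q=\sum_{p=1}^{n}\Bigl[\sigma\bigl(n(q-p)+y_p\bigr)-\sigma\bigl(n(q-p)+y_{p-1}\bigr)\Bigr],
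\]
valid for $q\in Q$, $y_0=0$ and $y_1,\dots,y_n\in[0,n]$. The terms after the $q$th vanish and the rest telescope. Taking $y_p=\delta(p,s)$ performs one transition.

Table~\ref{compare} lists what this removes from the earlier proof. In particular, the transition table is never converted into a wiring pattern. Its entries are used, unchanged, as the input weights.

\begin{table}[h]
\caption{What each proof constructs and checks.}
\label{compare}
\centering
\begin{tabular}{lll}
\toprule
 & \textbf{Detector proof} \cite{dhayalkar2025,minsky,korsky} & \textbf{Telescoping proof}\\
\midrule
State code & one-hot vector & the number $q$ itself\\
State--symbol conjunctions & $nk$ & none\\
Wiring between layers & built from $\delta$ & independent of $\delta$\\
Invariant & the right unit is $1$, all others $0$ & one scalar equals $q_t$\\
Neurons per step & $nk$ & $2n$\\
\bottomrule
\end{tabular}
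\end{table}

\subsection{Corollary 1.1: Equivalence Classes on a Line}

Let $\mathcal{L}$ be a regular language, and write $x\equiv_{\mathcal L}x'$ if $xv\in\mathcal L\Leftrightarrow x'v\in\mathcal L$ for all $v\in\Sigma^*$. Pad strings to length $T$ with a new blank symbol. There is a ReLU network $f$ with one real output such that, for all $x,x'\in\Sigma^{\le T}$,
\[
x\equiv_{\mathcal L}x'\ \Rightarrow\ f(x)=f(x'),\qquad
x\not\equiv_{\mathcal L}x'\ \Rightarrow\ |f(x)-f(x')|\ge1.
\]
(See Appendix \hyperref[a2]{A.2} for the proof.)

\medskip
This gives Theorem 2 and Corollary 2.1 of \cite{dhayalkar2025}. The latter is proved there in dimension $O(\log n)$ by a Johnson--Lindenstrauss projection. Here the state is a scalar from the start, so no projection is needed.

\subsection{Theorem 2: The Width of a Transition Layer}

A \emph{transition module of width $w$} for $\mathcal A$ consists of distinct codes $c_1,\dots,c_n\in\mathbb{R}^d$, for any $d$, and a map
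\[
g(c,u)=C\,\sigma(Ac+Bu+b)+b'
\]
with $w$ hidden neurons, such that $g(c_q,e_a)=c_{\delta(q,a)}$ for all $q\in Q$ and $a\in\Sigma$. Here $e_a$ is the one-hot vector of $a$.
\begin{enumerate}[itemsep=0pt]
    \item Every $n$-state DFA has a transition module of width $n$, and Theorem 1 holds with $n$ in place of $2n$.
    \item For every $n\ge2$, some $n$-state DFA has no transition module of width less than $n/3$.
\end{enumerate}
(See Appendix \hyperref[a3]{A.3} for the proof.)

\medskip
Korsky and Berwick suggested that $nk$ hidden ReLUs are probably optimal, because $\delta$ has $nk$ entries \cite[Discussion 1.2]{korsky}. Part 1 shows why that count is misleading: $n$ neurons already have $nk$ input weights, which can hold the entire table.

\section{Worked Example}

We check the formula by hand on the even-parity automaton used in the experiments of \cite{dhayalkar2025}. Let state $1$ mean even and state $2$ mean odd. The input bit $s$ is one coordinate of its one-hot vector, and the column of the table is $y_1=1+s$, $y_2=2-s$. The transition from state $q$ becomes
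\[
q'=\sigma(2q+s-1)-\sigma(2q-2)+\sigma(2q-s-2)-\sigma(2q+s-3).
\]
Table~\ref{parity} evaluates all four cases.

\begin{table}[h]
\caption{The telescoping layer for even parity.}
\label{parity}
\centering
\begin{tabular}{cccc}
\toprule
\textbf{State} $q$ & \textbf{Symbol} $s$ & \textbf{Network value} & $\delta(q,s)$\\
\midrule
1 & 0 & $1-0+0-0$ & 1\\
1 & 1 & $2-0+0-0$ & 2\\
2 & 0 & $3-2+2-1$ & 2\\
2 & 1 & $4-2+1-2$ & 1\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

A ReLU network can follow an automaton without testing which state--symbol pair has occurred. The symbol supplies a column of the transition table linearly, and a telescoping sum reads off the required entry. This proves the simulation theorem and also removes the alphabet size from the width.

\section{Limitations}

Our claim of simplicity concerns the theorem with its layer-by-layer architecture and width guarantee. For bare existence at exponential size, the one-line lookup table remains shorter, and we do not improve on it. Minsky's proof is itself elementary, so the gain lies in the steps removed in Table~\ref{compare} rather than in many pages saved.

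Our argument uses the linear part of the ReLU, with weights of magnitude up to $n$ and biases up to $n^2$. The detector construction needs only parameters in $\{0,\pm1\}$ and also works for threshold units. The lower bound in Theorem 2 uses a large alphabet and applies to transition modules only. We do not address the threshold lemma or the claims about non-regular languages in \cite{dhayalkar2025}.

\appendix
\section{Appendix}

\subsection{Proof of Theorem 1: Exact Simulation with an Integer State}
\label{a1}

For $p\in Q$, put $y_{t,p}=\delta(p,s_t)$ when $t<T$ and $y_{T,p}=\mathbb{I}[\delta(p,s_T)\in F]$. Put $y_{t,0}=0$. Each $y_{t,p}$ is an integer in $[0,n]$. It is linear in $u_t$, as is any function $h(s_t)=\sum_{a\in\Sigma}h(a)\,u_{t,a}$ of the symbol. Define $z_0=q_0$ and
\begin{equation}\label{step}
z_t=\sum_{p=1}^{n}\Bigl[\sigma\bigl(n(z_{t-1}-p)+y_{t,p}\bigr)-\sigma\bigl(n(z_{t-1}-p)+y_{t,p-1}\bigr)\Bigr],\qquad f(x)=z_T .
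\end{equation}
The $2n$ ReLUs in \eqref{step} form hidden layer $t$. Their arguments are affine in $u_t$ and the preceding layer, with integer coefficients, so $f$ has the stated architecture.

Suppose $z_{t-1}=q\in Q$. For $p>q$, both arguments of $\sigma$ are at most $0$. For $p\le q$, both are at least $0$. Hence
\[
z_t=\sum_{p=1}^{q}(y_{t,p}-y_{t,p-1})=y_{t,q}.
\]
By induction, $z_t=q_t$ for $t<T$, and $z_T=\mathbb{I}[q_T\in F]=\phi(x)$. \qed

\subsection{Proof of Corollary 1.1: Equivalence Classes on a Line}
\label{a2}

Take the minimal DFA of $\mathcal L$. By the Myhill--Nerode theorem \cite{hopcroft}, $x\equiv_{\mathcal L}x'$ holds exactly when $\hat\delta(x)=\hat\delta(x')$ in this DFA. Let the blank symbol fix every state, and use \eqref{step} with $y_{t,p}=\delta(p,s_t)$ for all $t$, including $t=T$. The output is then the integer $\hat\delta(x)$. \qed

\subsection{Proof of Theorem 2: The Width of a Transition Layer}
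\label{a3}

\textbf{Part 1. Upper bound.} Let $q\in Q$ and $y_1,\dots,y_n\in[0,n]$. Put $\varepsilon_p=(-1)^{p-1}$, $\ell_0=0$, and $\ell_p=y_p+\varepsilon_p\,n(q-p)$ for $p\in Q$. The numbers $r_p=\varepsilon_p(\ell_p-\ell_{p-1})$ are affine in $(q,y)$ with integer coefficients:
\[
r_1=n(q-1)+y_1,\qquad r_p=n\bigl(2(q-p)+1\bigr)+\varepsilon_p(y_p-y_{p-1})\quad(p\ge2).
\]
Since $y_1\ge0$ and $|y_p-y_{p-1}|\le n$, we have $r_p\ge0$ for $p\le q$ and $r_p\le0$ for $p>q$. Therefore
\[
\sum_{p=1}^n\varepsilon_p\,\sigma(r_p)=\sum_{p=1}^{q}(\ell_p-\ell_{p-1})=\ell_q=y_q .
\]
With $c_q=q$ and $y_p=\delta(p,a)$, which is linear in $e_a$, this is a transition module of width $n$. Using the same sum in place of \eqref{step} gives Theorem 1 with width $n$.

\medskip
\noindent\textbf{Part 2. Lower bound.} Let $\Sigma$ be the set of all $n^n$ maps $a:Q\to Q$, with $\delta(q,a)=a(q)$ and arbitrary $q_0$ and $F$. Take a transition module of width $w$. Choose a linear functional $\lambda$ that takes distinct values on $c_1,\dots,c_n$, and let $\Lambda$ be the set of these $n$ values. Define $G:\mathbb{R}^w\to\mathbb{R}^n$ by
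\[
G(\beta)_q=\lambda\bigl(C\,\sigma(Ac_q+\beta)+b'\bigr).
\]
Then $G(Be_a+b)=(\lambda(c_{a(q)}))_{q\in Q}$, so the image of $G$ contains all $n^n$ points of $\Lambda^n$.

For each $i\le w$, the $n$ numbers $-(Ac_q)_i$ cut the $\beta_i$-axis into at most $n+1$ intervals. Thus $\mathbb{R}^w$ is covered by at most $(n+1)^w$ boxes, and $G$ is affine on each. The image of a box lies in an affine subspace of dimension at most $w$. On such a subspace, some set of at most $w$ coordinates determines all the others, so it contains at most $n^w$ points of $\Lambda^n$. Since $n+1\le n^2$ for $n\ge2$,
\[
n^n\le(n+1)^w\,n^w\le n^{3w},
\]
and so $w\ge n/3$. \qed

\end{document}
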